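# How Far Does Local Convexity Extend in Rotations Averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotations averaging with the geodesic $L_2$ cost is nonconvex. Wilson, Bindel and Snavely showed that it is locally convex when the residual angles are small compared with an eigenvalue of a normalized graph Laplacian. We show that, on every graph, the true threshold has the order of the *square root* of that eigenvalue. For arbitrary unequal residuals we give a semidefinite test that is within a factor $3/2$ of the best possible test based on residual angles, for every graph and every gauge. We then show that local convexity controls global optimality: a local minimum becomes a global minimum when its residuals are halved, and the factor two is sharp. This yields an optimality guarantee and an exact convex relaxation for the geodesic cost. It also gives a square-root improvement of the strong duality bound of Eriksson, Olsson, Kahl and Chin for the chordal cost.

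## 1 Introduction

In rotations averaging we are given noisy relative rotations on the edges of a graph, and we look for the absolute rotations at the vertices that fit them best. Global Structure from Motion pipelines use this step to orient their cameras [4, 5]. The natural cost is the sum of the squared residual angles. It is nonconvex, and iterative solvers can stop at poor local minima.

Wilson, Bindel and Snavely [1] proposed to measure the difficulty of an instance by the extent of its local convexity. Their main theorem certifies local convexity from the graph and the residual angles alone. Wilson and Bindel [2] strengthened it by a better treatment of the gauge. Both results tolerate residuals proportional to a small eigenvalue $\gamma$ of a normalized Laplacian, and neither has a converse. When these tests fail, we do not learn whether the fault lies with the problem or with the test.

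This paper determines, up to a small constant, what such a test can achieve. We prove three things.

- **A nearly optimal test.** A semidefinite condition, which contains the main theorem of [1] as a special case, is sufficient for local convexity. No valid test based on residual angles can exceed it by more than a factor $3/2$ (Theorem 2).
- **The correct scale.** On every graph, the largest residual bound that guarantees local convexity has order $\sqrt\gamma$ (Theorem 4). With one camera fixed, our formula is exact on bipartite graphs and on cycles, and it is within 12% on all graphs as $\gamma\to0$.
- **Global optimality.** Local convexity for doubled residuals implies that a stationary solution is globally optimal (Theorem 5). Residuals of order $\sqrt\gamma$ therefore suffice for global optimality, under both the geodesic and the chordal cost (Corollary 6).

## 2 Related Work

Hartley et al. [5] survey rotations averaging and study convexity for a single unknown rotation. Tron et al. [6] observed that the Hessian of one edge term is indefinite unless its residual vanishes. Wilson, Bindel and Snavely [1] recovered local convexity by fixing one camera. Wilson and Bindel [2] passed to the quotient manifold, which gains up to a factor $n$, and also treated $L_p$ costs. Both papers bound the skew part of the Hessian by a diagonal matrix, and this is the step that we replace. Tian and How [7] show that, for sufficiently small noise, the Hessian near a minimizer is spectrally close to the graph Laplacian.

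Global guarantees have mostly concerned the chordal cost, which has a well-studied semidefinite relaxation [8, 9]. The closest result to ours is that of Eriksson et al. [3]. They prove that a chordal stationary point is globally optimal if its residual angles are at most

$$2\arcsin\left(\sqrt{\tfrac14+\tfrac{\lambda_2(\mathbf L)}{2d_{\max}}}-\tfrac12\right),\tag{1}$$

where $\lambda_2(\mathbf L)$ is the algebraic connectivity and $d_{\max}$ is the maximum degree. This is again linear in the eigenvalue. For cycles they obtain the sharp bound $\pi/n$ by a separate argument. Ding et al. [10] recently gave a priori optimality conditions for planar pose graphs, in terms of a spectral gap and the norm of the noise. The absence of comparable guarantees for the geodesic cost is pointed out in [2].

Several of our tools come from elsewhere. Theorem 2 has the form of the matrix cube theorem of Ben-Tal and Nemirovski [11], and its proof follows their pattern of duality followed by Gaussian sampling. Factoring an edge term into a sum and a difference, and splitting an eigenvector by sign, are standard steps in proofs of Cheeger's inequality [12]. The weights $\theta/\sin\theta$ that relate geodesic and chordal means are familiar from single averaging [13]. Identity (13) below is an edge-by-edge form of the dual certificate in [3].

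## 3 Describing Rotations

For $\mathbf w\in\mathbb R^3$, let $[\mathbf w]_\times$ be the matrix of $\mathbf y\mapsto\mathbf w\times\mathbf y$. The rotation by an angle $\theta\in[0,\pi]$ about a unit axis $\mathbf w$ is

$$\exp(\theta[\mathbf w]_\times)=\cos\theta\,\mathbf I+(1-\cos\theta)\,\mathbf w\mathbf w^\top+\sin\theta\,[\mathbf w]_\times ,\tag{2}$$

and its trace is $1+2\cos\theta$. The geodesic distance $d_\angle(\mathtt R,\mathtt S)$ is the angle of $\mathtt R^\top\mathtt S$. It is invariant under left and right multiplication, and its geodesics are the curves $t\mapsto\mathtt R\exp(t[\mathbf x]_\times)$. For matrices we write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

## 4 Problems, Gauges and Laplacians

**Cost and Residuals.** Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices. Each edge $e=(i,j)$ carries a measurement $\widetilde{\mathtt R}_{ij}=\widetilde{\mathtt R}_{ji}^\top\in\mathrm{SO}(3)$. At a solution $\mathcal R=(\mathtt R_1,\dots,\mathtt R_n)$, the residuals and the cost are

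$$\mathtt U_{ij}=\mathtt R_i^\top\widetilde{\mathtt R}_{ij}\mathtt R_j=\exp(\theta_{ij}[\mathbf w_{ij}]_\times),\qquad \phi^2(\mathcal R)=\sum_{e\in E}\theta_e^2 .$$

Here $\theta_{ji}=\theta_{ij}$ and $\mathbf w_{ji}=-\mathbf w_{ij}$, and sums over $E$ count each edge once. We call $\theta=(\theta_e)$ the *profile* of the solution.

**Derivatives.** Suppose that all $\theta_e<\pi$. Move along $\mathtt R_i\exp(t[\mathbf x_i]_\times)$, and write $\boldsymbol\delta_e=\mathbf x_i-\mathbf x_j$. The first derivative of $\phi^2$ at $t=0$ is $-2\sum_e\theta_e\mathbf w_e\cdot\boldsymbol\delta_e$. So $\mathcal R$ is *stationary* exactly when

$$\sum_{j\sim i}\theta_{ij}\mathbf w_{ij}=0\quad\text{for all }i.\tag{3}$$

The second derivative is the Hessian form of [1, Theorem 1]:

$$Q(\mathbf x)=\sum_{e=(i,j)}\Big(\mu_e|\boldsymbol\delta_e|^2+(2-\mu_e)(\mathbf w_e\cdot\boldsymbol\delta_e)^2+2\theta_e\,\mathbf w_e\cdot(\mathbf x_i\times\mathbf x_j)\Big).\tag{4}$$

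Here $\mu_e=\mu(\theta_e)$, and $\mu(\theta)=\theta\cot(\theta/2)$ decreases from $2$ to $0$ on $[0,\pi]$. All functions of $\theta$ are extended to $\theta=0$ by continuity. Appendix A rederives both derivatives.

**Gauges.** The cost is unchanged when every $\mathtt R_i$ is multiplied on the right by the same rotation. A *gauge* is a nonzero vector $m\in\mathbb R^n$ with nonnegative entries. We say that the problem is *locally convex at $\mathcal R$ in gauge $m$* if $Q$ is positive definite on

$$\mathcal X_m=\Big\{\mathbf x\in(\mathbb R^3)^n:\ \sum_im_i\mathbf x_i=0\Big\}.$$

The coordinate vector $m=\mathbf e_k$ fixes camera $k$, as in [1]. A positive $m$ gives the Hessian on the quotient manifold for the metric $\sum m_i|\mathbf x_i|^2$, and [2] uses $m=\mathbf 1$. We will also use the vector $d$ of vertex degrees.

Adding a common vector $\mathbf c$ to all $\mathbf x_i$ changes $Q$ by

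$$2\sum_i\Big(\sum_{j\sim i}\theta_{ij}\mathbf w_{ij}\Big)\cdot(\mathbf x_i\times\mathbf c).\tag{5}$$

At a stationary solution, $Q$ is therefore translation invariant and the choice of gauge does not matter.

**Laplacians.** For edge weights $a$, let $\mathbf D(a)$ be the weighted degree matrix and $\mathbf L(a)$ the weighted Laplacian. We write $\mathbf D$ and $\mathbf L$ for unit weights. A superscript $\hat k$ deletes row and column $k$. With $\mathbf N=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$, put

$$\gamma=\lambda_2(\mathbf N)\in(0,2),\qquad\gamma_k=\lambda_{\min}(\mathbf N^{\hat k})\in(0,1].$$

In this notation, the main theorem of [1] (Theorem 2 there, written without normalization) gives local convexity in gauge $\mathbf e_k$ whenever

$$\big(\mathbf L(\mu)-\mathbf D(\theta)\big)^{\hat k}\succ0.\tag{6}$$

## 5 Nearly Optimal Local Convexity Theorems

Condition (6) uses the angles of the residuals and ignores their axes. We first identify the most that any such condition could prove.

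Call a profile $\theta\in[0,\pi)^E$ *safe* in gauge $m$ if $Q$ is positive definite on $\mathcal X_m$ for every choice of axes. Every choice of angles and axes occurs in some problem: take $\mathtt R_i=\mathtt I$ and $\widetilde{\mathtt R}_e=\exp(\theta_e[\mathbf w_e]_\times)$. A valid test that sees only $G$, $m$ and $\theta$ can therefore accept only safe profiles.

**Lemma 1.** *A profile $\theta$ is safe in gauge $m$ if and only if*

$$F_\theta(\mathbf x):=\sum_{e=(i,j)}\Big(\mu_e|\mathbf x_i-\mathbf x_j|^2-2\theta_e|\mathbf x_i\times\mathbf x_j|\Big)>0$$

*for all nonzero $\mathbf x\in\mathcal X_m$. Decreasing any angles of a safe profile keeps it safe.*

*Proof.* Since $\mu_e\le2$, we have $Q\ge F_\theta$. Given $\mathbf x$, choose $\mathbf w_e$ opposite to $\mathbf x_i\times\mathbf x_j$. If that product vanishes, choose any $\mathbf w_e\perp\boldsymbol\delta_e$. In both cases $\mathbf w_e\cdot\boldsymbol\delta_e=0$, and so $Q(\mathbf x)=F_\theta(\mathbf x)$. Finally, $F_\theta(\mathbf x)$ is nonincreasing in each $\theta_e$. □

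Condition (6) comes from the estimate $2|\mathbf x_i\times\mathbf x_j|\le|\mathbf x_i|^2+|\mathbf x_j|^2$. This is wasteful for slowly varying $\mathbf x$, because the cross product is small when $\mathbf x_i\approx\mathbf x_j$. Our main theorem lets each edge have its own estimate. For a $2\times2$ matrix $T_e$ with $e=(i,j)$, let $\overline T_e$ be the $n\times n$ matrix with $T_e$ in rows and columns $i,j$ and zeros elsewhere.

**Theorem 2.** *Fix any connected graph and any gauge $m$. Say that a profile $\theta\in[0,\pi)^E$ passes if there are symmetric $2\times2$ matrices $T_e$ such that*

$$T_e\succeq0,\qquad\det T_e\ge\theta_e^2,\qquad\mathbf L(\mu)-\sum_e\overline T_e\ \text{ is positive definite on }m^\perp.\tag{7}$$

*(a) If $\theta$ passes, then $\theta$ is safe.*

*(b) If $\theta$ is safe, then $\tfrac23\theta$ passes.*

The proof is in Appendix B. The first two conditions in (7) form a second-order cone constraint, so (7) is a semidefinite feasibility problem with three unknowns per edge. The choice $T_e=\theta_e\mathbf I_2$ and $m=\mathbf e_k$ is exactly (6). By part (b), any profile accepted by any valid test is accepted by (7) after scaling by $2/3$.

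There are also two closed-form tests, each as cheap to evaluate as (6).

**Theorem 3.** *(a) A profile $\theta$ is safe in gauge $\mathbf e_k$ if*

$$\left(\mathbf L\Big(\frac{\theta}{\sin(\theta/2)}\Big)-\mathbf D\Big(\theta\tan\frac\theta4\Big)\right)^{\hat k}\succ0.\tag{8}$$

*Condition (6) always implies (8). Condition (8) is also necessary for safety if $G-k$ is a forest, or if $G-k$ is bipartite and $\theta$ is constant.*

*(b) A profile $\theta$ is safe in gauge $m$ if*

$$\mathbf L\Big(\frac\theta{\sin\theta}\Big)-\mathbf D\Big(\theta\tan\frac\theta2\Big)\ \text{ is positive definite on }m^\perp.\tag{9}$$

The proof is in Appendix C. For small residuals the subtracted diagonal is linear in $\theta$ in (6), but quadratic in (8) and (9).

## 6 Consequences for Thresholds and Global Optimality

**Separating Structure from Residuals.** Let $\Theta_m$ be the supremum of the angles $\alpha<\pi$ for which the constant profile $\alpha$ is safe in gauge $m$. By Lemma 1, every problem on $G$ is locally convex wherever all residual angles are below $\Theta_m$, and no larger number in $[0,\pi]$ has this property. Define

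$$\beta(s)=2\arctan\frac{\pi\sqrt s}{2(1-s)}\quad\text{for }0<s<1,\qquad\beta(s)=\pi\quad\text{for }s\ge1.$$

**Theorem 4.** *For every connected graph the following hold.*

*(a) With camera $k$ fixed,*

$$2\sqrt{2\gamma_k}\ \le\ 2\arccos(1-\gamma_k)\ \le\ \Theta_{\mathbf e_k}\ \le\ \beta(\gamma_k)\ \le\ 4\sqrt{\gamma_k}.$$

*If $G-k$ is bipartite, then $\Theta_{\mathbf e_k}=2\arccos(1-\gamma_k)$.*

*(b) For the degree gauge, and for the best gauge,*

$$\sqrt{2\gamma}\ \le\ \arccos(1-\gamma)\ \le\ \Theta_d\ \le\ \sup_m\Theta_m\ \le\ \beta(\gamma)\ \le\ 4\sqrt\gamma .$$

*(c) On the $n$-cycle, $\Theta_{\mathbf e_k}=\Theta_d=\sup_m\Theta_m=\arccos(1-\gamma)=2\pi/n$.*

The proof is in Appendix D. As $\gamma_k\to0$, the ratio of the two inner bounds in (a) tends to $\pi/(2\sqrt2)<1.12$.

For comparison, (6) accepts a constant profile $\alpha>0$ exactly when $\alpha<2\arctan\gamma_k$. By the Courant–Fischer theorem, the diagonal estimate shared by [1] and [2] cannot go beyond $2\arctan\gamma$ in any gauge. It therefore loses a factor of order $\gamma^{-1/2}$ on every graph. On a loop of 100 cameras, these two bounds are about $0.057^\circ$ and $0.23^\circ$, while the true threshold is $3.6^\circ$. On an $N\times N$ grid with the degree gauge, the guarantee improves from order $N^{-2}$ to the correct order $N^{-1}$.

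**A Convex Region.** Suppose that $\mathcal R$ has residual angles at most $\varepsilon<\Theta_{\mathbf e_k}$. Consider the solutions $\mathcal R'$ with $\mathtt R'_k=\mathtt R_k$ and $d_\angle(\mathtt R_i',\mathtt R_i)<(\Theta_{\mathbf e_k}-\varepsilon)/2$ for all $i$. They form a geodesically convex set, since open balls of radius at most $\pi/2$ in $\mathrm{SO}(3)$ are convex [5]. By the triangle inequality, their residual angles are all below $\Theta_{\mathbf e_k}$. Hence $\phi^2$ is strictly convex on this set.

**From Local to Global.** Convexity on a region does not by itself exclude a better solution elsewhere. To do so we use a relaxation. The function

$$h(z)=\arccos^2\frac{z-1}2,\qquad z\in[-1,3],$$

is convex, because $h'(1+2\cos\theta)=-\theta/\sin\theta$ increases as $\theta$ decreases. So the following problem, in a $3n\times3n$ matrix $Z$ with $3\times3$ blocks, is convex:

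$$\min_Z\ \Phi(Z)=\sum_{(i,j)\in E}h\big(\langle\widetilde{\mathtt R}_{ij},Z_{ij}\rangle\big)\quad\text{s.t.}\quad Z\succeq0,\ \ Z_{ii}=\mathbf I,\ \ \langle\widetilde{\mathtt R}_{ij},Z_{ij}\rangle\ge-1.\tag{10}$$

The constraints imply $\langle\widetilde{\mathtt R}_{ij},Z_{ij}\rangle\le3$. Every solution $\mathcal R$ gives a feasible point $Z(\mathcal R)$ with blocks $\mathtt R_i\mathtt R_j^\top$, and $\Phi(Z(\mathcal R))=\phi^2(\mathcal R)$.

**Theorem 5.** *Let $\mathcal R$ be stationary, with all $\theta_e<\pi/2$. Let $Q^{(2)}$ be the form (4) with the same axes and with every angle doubled.*

*(a) If $Q^{(2)}$ is positive semidefinite, then $\mathcal R$ is a global minimizer of $\phi^2$ and $Z(\mathcal R)$ solves (10).*

*(b) If $Q^{(2)}$ is positive definite on some $\mathcal X_m$, then $\mathcal R$ is the unique global minimizer up to gauge, and $Z(\mathcal R)$ is the unique solution of (10).*

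*(c) On every cycle, both statements become false if the factor $2$ is replaced by a smaller positive number.*

The proof is in Appendix E. Part (a) has a simple reading. Take any local minimum of any problem, with residual angles below $\pi$, and move each measurement halfway along the geodesic to its fitted value $\mathtt R_i\mathtt R_j^\top$. Equation (3) still holds, and the new $Q^{(2)}$ is the old Hessian. So the same solution is a *global* minimum of the new problem.

**Corollary 6.** *Let $\mathcal R$ be stationary for $\phi^2$, with largest residual angle $\theta_{\max}$. Suppose that $\theta_{\max}<\tfrac12\Theta_m$ for some gauge $m$, which holds in particular if*

$$\theta_{\max}<\tfrac12\arccos(1-\gamma).\tag{11}$$

*Then $\mathcal R$ is the unique global minimizer up to gauge, and $Z(\mathcal R)$ is the unique solution of (10).*

*Under the same residual bound, a stationary point $\mathcal R$ of the chordal cost $\sum\|\widetilde{\mathtt R}_{ij}-\mathtt R_i\mathtt R_j^\top\|_F^2$ is the unique global minimizer of that cost up to gauge. Moreover, $Z(\mathcal R)$ is the unique solution of the standard relaxation, which minimizes $\sum(6-2\langle\widetilde{\mathtt R}_{ij},Z_{ij}\rangle)$ subject to $Z\succeq0$ and $Z_{ii}=\mathbf I$.*

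This is also proved in Appendix E. Whenever such a stationary point exists, a convex program finds it with no initial guess. For the geodesic cost with unequal residuals, Theorem 5(b) shows that it is enough for $2\theta\in[0,\pi)^E$ to satisfy (7), (8) or (9).

**Comparison with the Strong Duality Bound.** Let $s$ be the sine of half the angle (1), so that $2s(1+s)=\lambda_2(\mathbf L)/d_{\max}$. We have $\lambda_2(\mathbf L)/d_{\max}\le\gamma\le n/(n-1)$, by Courant–Fischer and $\operatorname{tr}\mathbf N=n$. For $n\ge4$ this forces $s<1/2$. Writing $\alpha<\pi/3$ for the angle (1), we get

$$1-\cos2\alpha=4s(1-s)\cdot2s(1+s)<2s(1+s)\le\gamma .$$

Thus the bound (11) is strictly larger than (1) on every graph with at least four vertices. It is at least $\sqrt{\gamma/2}$, whereas (1) is $O(\gamma)$. On the $n$-cycle it equals the sharp threshold $\pi/n$ of [3].

## 7 Summary and Conclusions

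**Open Questions.** We do not know whether $3/2$ is the best constant for the test (7). The upper bounds in Theorem 4(a,b) concern arbitrary solutions, as do the theorems of [1, 2]. At stationary solutions the axes also obey (3), and on some graphs this permits much larger residuals. Finally, our hypotheses concern residuals. Sharp versions in terms of the measurement errors would also be useful.

**Conclusion.** A single semidefinite test captures, within a factor $3/2$, everything that residual angles can say about local convexity. The resulting threshold is governed by the square root of the spectral gap. At the price of one more factor of two, local convexity at a stationary point also certifies global optimality.

## Appendix A: The Derivatives

Consider one edge with $0<\theta<\pi$, and put $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$. The perturbed residual is represented by the unit quaternion $e^{-t\mathbf x_i/2}(c+s\mathbf w)e^{t\mathbf x_j/2}$. Its real part is

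$$\cos\frac{\theta(t)}2=c+\frac t2\,s\,\mathbf w\cdot\boldsymbol\delta-\frac{t^2}8\Big(c|\boldsymbol\delta|^2+2s\,\mathbf w\cdot(\mathbf x_i\times\mathbf x_j)\Big)+O(t^3).$$

Differentiating at $t=0$ gives

$$\theta'=-\mathbf w\cdot\boldsymbol\delta,\qquad\theta''=\frac c{2s}\big(|\boldsymbol\delta|^2-(\mathbf w\cdot\boldsymbol\delta)^2\big)+\mathbf w\cdot(\mathbf x_i\times\mathbf x_j).$$

Now $(\theta^2)'=2\theta\theta'$ and $(\theta^2)''=2\theta'^2+2\theta\theta''$ give (3) and (4). The case $\theta=0$ follows by continuity, since the squared angle is smooth near the identity. □

## Appendix B: Proof of Theorem 2

We use the following fact. For a $2\times2$ matrix $\Gamma\succeq0$ and $\eta\ge0$,

$$\inf\{\langle T,\Gamma\rangle:\ T\succeq0,\ \det T\ge\eta^2\}=2\eta\sqrt{\det\Gamma}.\tag{12}$$

The inequality "$\ge$" is the AM–GM inequality for the eigenvalues of $T^{1/2}\Gamma T^{1/2}$. For "$\le$", put $\Gamma_\epsilon=\Gamma+\epsilon\mathbf I$ and $T=\eta\sqrt{\det\Gamma_\epsilon}\,\Gamma_\epsilon^{-1}$. Then $\det T=\eta^2$ and $\langle T,\Gamma\rangle\le\langle T,\Gamma_\epsilon\rangle=2\eta\sqrt{\det\Gamma_\epsilon}$. Let $\epsilon\downarrow0$.

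**(a)** Let $M=\mathbf L(\mu)-\sum\overline T_e$ satisfy (7), and let $0\ne\mathbf x\in\mathcal X_m$. The three coordinate vectors $x^1,x^2,x^3\in\mathbb R^n$ of $\mathbf x$ lie in $m^\perp$. The Gram matrix $\Gamma_e$ of $\mathbf x_i,\mathbf x_j$ has determinant $|\mathbf x_i\times\mathbf x_j|^2$. By (12),

$$F_\theta(\mathbf x)\ge\sum_e\big(\mu_e|\boldsymbol\delta_e|^2-\langle T_e,\Gamma_e\rangle\big)=\sum_{c=1}^3(x^c)^\top Mx^c>0 .$$

So $\theta$ is safe by Lemma 1.

**(b)** Put $\eta=\frac23\theta$ and suppose that $\eta$ does not pass. Consider the restrictions to $m^\perp$ of the forms $\mathbf L(\mu(\eta))-\sum\overline T_e$, where $T_e\succeq0$ and $\det T_e\ge\eta_e^2$. They form a nonempty convex set that misses the open cone of positive definite forms. By the separation theorem, there is a nonzero $n\times n$ matrix $X\succeq0$ with $Xm=0$ such that

$$\Big\langle\mathbf L(\mu(\eta))-\sum_e\overline T_e,\ X\Big\rangle\le0$$

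for all admissible $T_e$. Let $X_e$ be the principal $2\times2$ submatrix of $X$ on the edge $e$. Take the supremum over the $T_e$ using (12), and use $\mu(\theta_e)\le\mu(\eta_e)$. This gives

$$\langle\mathbf L(\mu(\theta)),X\rangle\le\frac43\sum_e\theta_e\sqrt{\det X_e}.$$

Draw the coordinate vectors $x^1,x^2,x^3$ independently from $N(0,X)$. Almost surely, $\mathbf x$ is nonzero and lies in $\mathcal X_m$. Also

$$\mathbb E\sum_e\mu(\theta_e)|\boldsymbol\delta_e|^2=3\langle\mathbf L(\mu(\theta)),X\rangle .$$

Factor $X_e=BB^\top$ with $B$ of size $2\times2$, and let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors in $\mathbb R^3$. The pair $(\mathbf x_i,\mathbf x_j)$ has the law of $(B_{11}\mathbf g+B_{12}\mathbf g',\,B_{21}\mathbf g+B_{22}\mathbf g')$. Hence $\mathbf x_i\times\mathbf x_j$ has the law of $(\det B)\,\mathbf g\times\mathbf g'$.

The length $|\mathbf g\times\mathbf g'|$ is $|\mathbf g|$ times the length of the component of $\mathbf g'$ orthogonal to $\mathbf g$. These are independent chi variables with 3 and 2 degrees of freedom, so

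$$\mathbb E|\mathbf g\times\mathbf g'|=2\sqrt{2/\pi}\cdot\sqrt{\pi/2}=2 .$$

Therefore

$$\mathbb EF_\theta(\mathbf x)=3\langle\mathbf L(\mu(\theta)),X\rangle-4\sum_e\theta_e\sqrt{\det X_e}\le0 .$$

Some nonzero $\mathbf x\in\mathcal X_m$ thus has $F_\theta(\mathbf x)\le0$, and $\theta$ is not safe. □

## Appendix C: Proof of Theorem 3

**(a)** Let $\nu_e=\theta_e/\sin(\theta_e/2)$. Then $\mu_e=\nu_e\cos(\theta_e/2)$ and $\nu_e-\mu_e=\theta_e\tan(\theta_e/4)$. Write $\mathbf x_i=f_i\mathbf u_i$ with $f_i\ge0$ and $|\mathbf u_i|=1$, and let $\psi_e\in[0,\pi]$ be the angle between $\mathbf u_i$ and $\mathbf u_j$. The term of $F_\theta$ on the edge $e$ equals

$$\mu_e(f_i^2+f_j^2)-2\nu_ef_if_j\cos(\psi_e-\theta_e/2).$$

This is at least

$$\nu_e(f_i-f_j)^2-(\nu_e-\mu_e)(f_i^2+f_j^2),$$

with equality if $\psi_e=\theta_e/2$ or $f_if_j=0$. Summing over edges gives $F_\theta(\mathbf x)\ge f^\top Kf$, where $K=\mathbf L(\nu)-\mathbf D(\nu-\mu)$. Condition (8) says that $K^{\hat k}\succ0$. Since $f_k=0$ in gauge $\mathbf e_k$, it implies safety.

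Since $\nu_e\ge\mu_e$ and $\nu_e-\mu_e\le\theta_e$, we have $K\succeq\mathbf L(\mu)-\mathbf D(\theta)$. So (6) implies (8).

Now suppose that (8) fails. Then some $f\ne0$ with $f_k=0$ has $f^\top Kf\le0$. The off-diagonal entries of $K$ are nonpositive, so we may replace $f$ by $|f|$. In both listed cases there are unit vectors with $\psi_e=\theta_e/2$ on every edge of $G-k$. On a forest, choose them one vertex at a time. On a bipartite graph with constant $\theta$, use one vector for each side. Then $F_\theta(\mathbf x)=f^\top Kf\le0$, so $\theta$ is not safe.

**(b)** Put $\mathbf s_e=\mathbf x_i+\mathbf x_j$, so that $2\,\mathbf x_i\times\mathbf x_j=\boldsymbol\delta_e\times\mathbf s_e$. For $\theta_e>0$,

$$2|\mathbf x_i\times\mathbf x_j|\le|\boldsymbol\delta_e||\mathbf s_e|\le\tfrac12\cot(\theta_e/2)|\boldsymbol\delta_e|^2+\tfrac12\tan(\theta_e/2)|\mathbf s_e|^2 .$$

Substitute $|\mathbf s_e|^2=2|\mathbf x_i|^2+2|\mathbf x_j|^2-|\boldsymbol\delta_e|^2$ and use $\cot\frac\theta2+\tan\frac\theta2=2/\sin\theta$. The term of $F_\theta$ on $e$ is then at least

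$$\frac{\theta_e}{\sin\theta_e}|\boldsymbol\delta_e|^2-\theta_e\tan\frac{\theta_e}2\,\big(|\mathbf x_i|^2+|\mathbf x_j|^2\big).$$

This bound also holds when $\theta_e=0$. Sum over edges and apply (9) to each coordinate vector of $\mathbf x$. □

## Appendix D: Proof of Theorem 4

**The outer inequalities.** We have $\arccos(1-s)\ge\sqrt{2s}$. For $s<1$,

$$\beta(s)\le2\arctan\frac{2\sqrt s}{1-s}=4\arctan\sqrt s\le4\sqrt s,$$

and for $s\ge1$ we have $\beta(s)=\pi\le4\sqrt s$.

**Lower bounds.** For a constant profile $\alpha$, condition (8) reads $\gamma_k>1-\cos(\alpha/2)$. By Theorem 3(a), this gives the lower bound in (a) and its equality case. Condition (9) with $m=d$ reads $\gamma>1-\cos\alpha$, because $\gamma$ is the minimum of $f^\top\mathbf Lf/f^\top\mathbf Df$ over nonzero $f\perp d$. This gives the lower bound in (b).

**A random construction.** Let $s$ be $\gamma_k$ or $\gamma$. The bound $\beta(s)$ is trivial for $s\ge1$, so assume $s<1$. Put $\alpha=\beta(s)$ and $t=\tan(\alpha/2)=\pi\sqrt s/(2(1-s))$, and define

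$$W(\mathbf x)=\frac{F_\alpha(\mathbf x)}{\mu(\alpha)}=\sum_id_i|\mathbf x_i|^2-2\sum_{(i,j)\in E}\big(\mathbf x_i\cdot\mathbf x_j+t|\mathbf x_i\times\mathbf x_j|\big).$$

By Lemma 1, it suffices to find a nonzero $\mathbf x\in\mathcal X_m$ with $W(\mathbf x)\le0$.

Let $\mathbf u_i$ be independent uniform points on the unit circle in $\mathbb R^2$, and define unit vectors $\mathbf v_i=(1,\sqrt s\,\mathbf u_i)/\sqrt{1+s}\in\mathbb R^3$. The last two coordinates of $\mathbf v_i\times\mathbf v_j$ form a vector of length $\sqrt s\,|\mathbf u_i-\mathbf u_j|/(1+s)$. For $i\ne j$ we have $\mathbb E|\mathbf u_i-\mathbf u_j|=4/\pi$, and hence

$$\mathbb E\big(\mathbf v_i\cdot\mathbf v_j+t|\mathbf v_i\times\mathbf v_j|\big)\ge\frac{1+4t\sqrt s/\pi}{1+s}=\frac1{1-s}.$$

So for every $g\in\mathbb R^n$ with $g\ge0$, some realization $\mathbf y=(g_i\mathbf v_i)_i$ satisfies

$$W(\mathbf y)\le\sum_id_ig_i^2-\frac2{1-s}\sum_{(i,j)\in E}g_ig_j.\tag{$*$}$$

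**Upper bound in (a).** Let $s=\gamma_k$, and let $g\ne0$ minimize $g^\top\mathbf Lg/g^\top\mathbf Dg$ subject to $g_k=0$. We may take $g\ge0$. Then $2\sum_Eg_ig_j=(1-s)\sum d_ig_i^2$. So $(*)$ gives a nonzero $\mathbf y\in\mathcal X_{\mathbf e_k}$ with $W(\mathbf y)\le0$.

**Upper bound in (b).** Let $s=\gamma$, and take $f\ne0$ with $\mathbf Lf=s\mathbf Df$. Since $f\perp d$, its positive and negative parts $f^+,f^-\ge0$ are both nonzero. Let $C$ be the sum of $|f_if_j|$ over the edges with $f_if_j<0$. Multiply the equation $\sum_{j\sim i}f_j=(1-s)d_if_i$ by $\pm f_i^\pm$ and sum over $i$. This gives

$$2\sum_{(i,j)\in E}f_i^\pm f_j^\pm=(1-s)\sum_id_i(f_i^\pm)^2+C .$$

By $(*)$, there are $\mathbf y^\pm$ with $|\mathbf y_i^\pm|=f_i^\pm$ and $W(\mathbf y^\pm)\le-C/(1-s)\le-C$.

Let $m$ be any gauge. We choose $p,q\ge0$, not both zero, such that $\mathbf x=p\mathbf y^++q\mathbf y^-$ lies in $\mathcal X_m$. If one of the vectors $\sum m_i\mathbf y_i^\pm$ vanishes, use that part alone. Otherwise, apply a common rotation to all $\mathbf y_i^-$ to make the two vectors antiparallel, and choose $p,q$ so that they cancel. The rotation does not change $W(\mathbf y^-)$.

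The supports of $\mathbf y^+$ and $\mathbf y^-$ are disjoint, so $\mathbf x\ne0$. The two parts interact only on edges with $f_if_j<0$, and each such edge adds at most $2pq|f_if_j|$ to $W$. Hence

$$W(\mathbf x)\le p^2W(\mathbf y^+)+q^2W(\mathbf y^-)+2pqC\le-(p-q)^2C\le0 .$$

**Cycles.** On the $n$-cycle, $\gamma=1-\cos(2\pi/n)$ and $\gamma_k=1-\cos(\pi/n)$. Both arccosine lower bounds therefore equal $\omega=2\pi/n$.

Give each edge $(i,i+1)$ the angle $\omega$ and the axis $(0,0,-1)$. Then (3) holds, so $Q$ is translation invariant. For $\mathbf x_i=(\cos i\omega,\sin i\omega,0)$,

$$Q(\mathbf x)=n\big(4\mu(\omega)\sin^2(\omega/2)-2\omega\sin\omega\big)=0 .$$

For any $m$, a translate of $\mathbf x$ is a nonzero element of $\mathcal X_m$. So $\Theta_m\le\omega$. □

## Appendix E: Proofs of Theorem 5 and Corollary 6

**An identity.** Fix a solution $\mathcal R$ and a matrix $Z\succeq0$ with $Z_{ii}=\mathbf I$. Factor $\mathtt R_i^\top Z_{ij}\mathtt R_j=Y_iY_j^\top$ with $Y_i\in\mathbb R^{3\times3n}$, so that $Y_iY_i^\top=\mathbf I$. Let $\mathbf y_i^c$ be column $c$ of $Y_i$, and put $\boldsymbol\delta_e^c=\mathbf y_i^c-\mathbf y_j^c$.

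By (2), $\mathtt U_e=S_e+\sin\theta_e[\mathbf w_e]_\times$, where $S_e=\cos\theta_e\mathbf I+(1-\cos\theta_e)\mathbf w_e\mathbf w_e^\top$. We have

$$\langle\widetilde{\mathtt R}_{ij},Z_{ij}\rangle=\sum_c(\mathbf y_i^c)^\top\mathtt U_e\mathbf y_j^c,\qquad\operatorname{tr}\mathtt U_e=\sum_c(\mathbf y_i^c)^\top S_e\mathbf y_i^c=\sum_c(\mathbf y_j^c)^\top S_e\mathbf y_j^c .$$

Since $-\mathbf a^\top[\mathbf w]_\times\mathbf b=\mathbf w\cdot(\mathbf a\times\mathbf b)$, it follows that

$$\operatorname{tr}\mathtt U_e-\langle\widetilde{\mathtt R}_{ij},Z_{ij}\rangle=\frac12\sum_c\Big(\cos\theta_e|\boldsymbol\delta_e^c|^2+(1-\cos\theta_e)(\mathbf w_e\cdot\boldsymbol\delta_e^c)^2+2\sin\theta_e\,\mathbf w_e\cdot(\mathbf y_i^c\times\mathbf y_j^c)\Big).\tag{13}$$

**Theorem 5(a).** Let $Z$ be feasible for (10), and put $a_e=\theta_e/\sin\theta_e\ge1$. The tangent line of the convex function $h$ at $\operatorname{tr}\mathtt U_e=1+2\cos\theta_e$ gives

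$$h(z)\ge\theta_e^2+a_e(\operatorname{tr}\mathtt U_e-z)\qquad\text{for all }z\in[-1,3].$$

Note that $2a_e\cos\theta_e=\mu(2\theta_e)$, and so $2a_e(1-\cos\theta_e)\ge2-\mu(2\theta_e)$. Also $4a_e\sin\theta_e=2(2\theta_e)$. Multiply (13) by $a_e$, sum over edges, and compare with (4). The result is

$$\Phi(Z)-\phi^2(\mathcal R)\ \ge\ \frac14\sum_cQ^{(2)}(\mathbf y^c).\tag{14}$$

If $Q^{(2)}$ is positive semidefinite, then $Z(\mathcal R)$ solves (10). Taking $Z=Z(\mathcal R')$ shows that $\phi^2(\mathcal R')\ge\phi^2(\mathcal R)$ for every $\mathcal R'$.

**Theorem 5(b).** Doubling the angles preserves (3), so $Q^{(2)}$ is translation invariant by (5). Every $\mathbf x$ has a translate in $\mathcal X_m$. Hence $Q^{(2)}$ is positive semidefinite, and it vanishes only when all $\mathbf x_i$ are equal.

If $\Phi(Z)=\phi^2(\mathcal R)$, then (14) forces $Y_1=\dots=Y_n$. So $Y_iY_j^\top=\mathbf I$ and $Z=Z(\mathcal R)$. Finally, $Z(\mathcal R')=Z(\mathcal R)$ implies $\mathtt R'_i=\mathtt R_i(\mathtt R_1^\top\mathtt R_1')$ for all $i$.

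**Theorem 5(c).** Let $0<\kappa<2$. On the $n$-cycle, choose $\alpha$ with

$$\frac\pi n<\alpha<\min\Big\{\frac\pi2,\ \frac{2\pi}n,\ \frac{2\pi}{\kappa n}\Big\}.$$

Let $\widetilde{\mathtt R}_{i,i+1}=\exp(\alpha[\mathbf w]_\times)$ for all $i$, with one fixed axis $\mathbf w$. The solution $\mathtt R_i=\mathtt I$ is stationary. By Theorem 4(c), the form (4) with angles $\kappa\alpha$ is positive definite on $\mathcal X_d$. By (5), it is positive semidefinite everywhere. However, the solution $\mathtt R_i'=\exp(-\frac{2\pi i}n[\mathbf w]_\times)$ has all residual angles equal to $2\pi/n-\alpha<\alpha$, so its cost is smaller. □

**Corollary 6.** If $\theta_{\max}<\Theta_m/2$, then all $\theta_e<\pi/2$ and the profile $2\theta$ is safe. The geodesic statement follows from Theorem 5(b). Condition (11) suffices by Theorem 4(b).

The chordal cost equals $\sum_e4(1-\cos\theta_e)$. By Appendix A, its stationary points satisfy $\sum_{j\sim i}\sin\theta_{ij}\mathbf w_{ij}=0$ for all $i$. By (13), the relaxed objective at $Z$ exceeds the chordal cost of $\mathcal R$ by exactly $\sum_cB(\mathbf y^c)$, where

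$$B(\mathbf x)=\sum_{e=(i,j)}\Big(\cos\theta_e|\boldsymbol\delta_e|^2+(1-\cos\theta_e)(\mathbf w_e\cdot\boldsymbol\delta_e)^2+2\sin\theta_e\,\mathbf w_e\cdot(\mathbf x_i\times\mathbf x_j)\Big).$$

As in (5), stationarity makes $B$ translation invariant. Choose $\alpha$ with $\theta_{\max}<\alpha<\Theta_m/2\le\pi/2$. For nonzero $\mathbf x\in\mathcal X_m$,

$$B(\mathbf x)\ge\sum_{e=(i,j)}\big(\cos\alpha\,|\boldsymbol\delta_e|^2-2\sin\alpha\,|\mathbf x_i\times\mathbf x_j|\big)=\frac{\sin\alpha}{2\alpha}F_{2\alpha}(\mathbf x)>0 .$$

So $B$ is positive semidefinite and vanishes only when all $\mathbf x_i$ are equal. Optimality and uniqueness now follow as in Theorem 5. □
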